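# Deleting a few records from nearest neighbor imputation on a fitted linear score

Claude

*Autonomous unpublished manuscript*

## Abstract

With several covariates, nearest neighbor imputation is usually carried out on a fitted scalar score. We determine how the imputed mean changes when a few of the $n$ records are deleted and the score is refitted. We assume independent draws, a fixed number $p\ge2$ of continuous covariates, Lipschitz and moment conditions, and a regularly fitted linear score, such as a logistic index. For a fixed number $M$ of donors, the changes multiplied by $n^{1/2}$ converge to the increments of a stationary Gaussian field on $\mathbb R^{p-1}$. Consequently, a number of deletions that is bounded in probability can move the estimate by any prescribed multiple of $n^{-1/2}$. Moreover, the jackknife variance estimator converges to a positive random variable instead of tending to zero. For $M=n^{o(1)}$ and $k=n^\kappa$ with $0<\kappa<1/2$, the largest change due to $k$ deletions is asymptotic to $\{2(p-1)\Omega\log k/(Mn)\}^{1/2}$, with an explicit constant $\Omega$. In this range, the largest change is $o_p(n^{-1/2})$ if and only if $M/\log n\to\infty$.

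## 1 Introduction

Nearest neighbor imputation replaces a missing survey item by the value reported by a similar respondent. Chen and Shao (2000, 2001) developed its large-sample theory and an adjusted jackknife for one covariate. Abadie and Imbens (2006, 2008) showed that matching on several covariates can have a non-negligible bias and that the bootstrap can fail. Yang and Kim (2017) reduced the covariates to a scalar matching variable and, like Otsu and Rai (2017), replicated linear terms with the match counts held fixed. Lin and Han (2024) showed that the bootstrap is consistent for covariate matching when the number of matches diverges. Estimated scores were studied by Abadie and Imbens (2016), Yang and Kim (2020), Adusumilli (2022) and Galvao, Hounyo and Lu (2026).

These results describe sampling distributions. They do not say how the estimate responds to a small change in the sample at hand, which is what the jackknife measures. The question is raised by the tables of Yang and Kim (2017). There the matching variable is fitted, and the naive jackknife has relative bias above 1000% in every setting. It also arises when one asks how many records must be dropped to reverse a finding. Broderick, Giordano and Meager (2020) address that problem for smooth estimators by linearization. For the mean of a bounded variable, a shift of one standard error requires order $n^{1/2}$ deletions.

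In this article, we show that matching on a fitted score behaves very differently. We consider independent draws and a linear score in $p\ge2$ continuous covariates, under Assumptions 1–3 below. Deleting one record moves the fitted coefficients by order $n^{-1}$, which is also the spacing between neighboring scores. Donors are therefore reassigned throughout the file. We prove that the resulting changes, jointly over all deletions of up to $n^\kappa$ records with $\kappa<1/2$, are governed by a single stationary Gaussian field. From this we obtain:

- the exact first-order size of the worst deletion;
- the number of donors that restores stability;
- the limit law of the jackknife, which is too large by a factor of order $n$ for a fixed number of donors.

The score model need not be correctly specified. The phenomenon is related to noise sensitivity and chaos (Benjamini, Kalai and Schramm, 1999; Chatterjee, 2014).

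## 2 Basic Setup

Let $z_i=(x_i,\delta_i,\delta_iy_i)$, $i=1,\ldots,n$, be independent draws from a law $P$. Here $x_i\in\mathbb R^p$ with $p\ge2$ fixed, and $\delta_i$ indicates that $y_i$ is observed. The variable $y$ may be a transformation of the study variable, so proportions are included. Unit $i$ has sampling weight $\omega_i=\omega(x_i)$, scaled so that $E(\omega)=1$. This covers independent sampling from a superpopulation with equal probabilities, or with probabilities determined by $x$.

The matching variable is $x^{\mathrm T}\hat\beta$, where $\hat\beta$ converges to some $\beta_0\ne0$. Put $d=p-1$ and choose linear coordinates $x=(s,v)$ with $s=x^{\mathrm T}\beta_0$ and $v\in\mathbb R^d$. Rescaling a score does not change the matches. We may therefore write the score as
$$m_\gamma(x)=s+\gamma^{\mathrm T}v,$$
with fitted value $\hat\gamma\to0$. The estimator is computed in two steps.

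**Step 1.** For each nonrespondent $j$, let $y_j^*(\gamma)$ be the average of $y$ over the $M$ respondents nearest in $m_\gamma$, with ties broken by index.

**Step 2.** Put
$$\hat\mu(\gamma)=\frac{\sum_i\omega_i\{\delta_iy_i+(1-\delta_i)y_i^*(\gamma)\}}{\sum_i\omega_i},\qquad \hat\mu=\hat\mu(\hat\gamma).$$

The case $M=1$ is nearest neighbor imputation, and $M>1$ is its fractional version. A subscript $-S$ means that the units in $S$ have been removed. Thus $\hat\mu_{-S}=\hat\mu_{-S}(\hat\gamma_{-S})$ results from rerunning the whole procedure without $S$.

**Assumption 1.** The support $\mathcal X$ of $x$ is compact and convex, with nonempty interior. On $\mathcal X$, the density of $x$ and the functions $\mathrm{pr}(\delta=1\mid x)$, $\omega(x)$ and $E(y\mid x,\delta=1)$ are Lipschitz, and the first three are bounded away from zero. For every $j$, $E(|y|^j\mid x,\delta=1)$ is bounded.

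Define
$$\mu_\gamma(t)=E(y\mid\delta=1,m_\gamma=t),\quad r_\gamma(t)=\frac{E\{(1-\delta)\omega\mid m_\gamma=t\}}{\mathrm{pr}(\delta=1\mid m_\gamma=t)},\quad q(t)=\frac{E\{(1-\delta)\omega^2\mid s=t\}}{\mathrm{pr}(\delta=1\mid s=t)}.$$
Let $\varepsilon(\gamma)=\delta\{y-\mu_\gamma(m_\gamma)\}$ and $\varepsilon=\varepsilon(0)$.

**Assumption 2.** The functions $\mu_\gamma(t)$ and $r_\gamma(t)$ are Lipschitz in $(t,\gamma)$, for $\gamma$ near $0$ and $t\in m_\gamma(\mathcal X)$. Also,
$$\Omega=E\big[\varepsilon^2\{q(s)+r_0(s)^2/2\}\big]>0. \tag{1}$$

**Assumption 3.** There are centered random vectors $\psi_i=\psi(z_i)\in\mathbb R^d$ and $\chi_i=\chi(z_i)$ with all moments finite, and a homogeneous quadratic map $Q$, with the following properties. Write $\psi_S=\sum_{i\in S}\psi_i$.

(i) $\hat\gamma=n^{-1}\sum_i\psi_i+Q(n^{-1}\sum_i\chi_i)+O_p(n^{-3/2})$.

(ii) For each $\kappa<1/2$ there is $c>0$ such that $\max_{|S|\le n^\kappa}|\hat\gamma_{-S}-\hat\gamma+\psi_S/n|=O_p(n^{-1-c})$.

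(iii) Some convolution power of the law of $\psi$ has a nonzero absolutely continuous component.

Section A5 verifies Assumption 3 for logistic regression and for least squares with a continuous outcome. It also verifies the Lipschitz condition in Assumption 2 for covariates on a cube when no coefficient of $\beta_0$ vanishes.

The estimator targets $\theta=E[\omega\{\delta y+(1-\delta)\mu_0(s)\}]$. Under missingness at random, $\theta$ is the population mean if $E(y\mid x)$ depends only on $s$. The same is true if $\omega=1$ and the response probability depends only on $s$. Neither condition is used below.

## 3 Main result

We first describe the limiting field. Draw $z_o$ from $P$ and place it at $\tau_o=0$. Given $z_o$, take a Poisson process $\{\tau_j\}$ on the line whose rate is the density of $s$ at $s_o$. Attach to its points independent marks $z_j$ drawn from $P(\cdot\mid s=s_o)$.

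For $u\in\mathbb R^d$, move every point, including $o$, to $\tau_j+u^{\mathrm T}v_j$. Match each nonrespondent to its $M$ nearest respondents. Let $K_j(u)$ be $M^{-1}$ times the total weight of the nonrespondents matched to $j$. Let $K_j^{-l}(u)$ be the same quantity when point $l$ is removed. With $r=r_0(s_o)$, define
$$\varrho(u)=E\Big[\varepsilon_o^2\{K_o(0)-r\}\{K_o(u)-r\}+\sum_{j\ne o}\varepsilon_o\varepsilon_j\{K_o(0)-K_o^{-j}(0)\}\{K_j(u)-K_j^{-o}(u)\}\Big]. \tag{2}$$
Lemma A3 shows that $\varrho$ is a covariance function and that, for a constant $C$ not depending on $M$,
$$\varrho(0)=\Omega/M,\qquad \varrho(0)-\varrho(u)\le CM^C|u|^{1/6},\qquad |\varrho(u)|\le CM^C|u|^{-1/6}. \tag{3}$$
Let $G$ be the continuous, centered, stationary Gaussian field on $\mathbb R^d$ with covariance $\varrho$. Its law depends on $M$.

The first theorem links deletions to $G$. All proofs are in the Appendix.

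**Theorem 1.** *Suppose that Assumptions 1–3 hold and $M=n^{o(1)}$. There are random fields $G_n$ on $\{|u|\le n^{1/2}\}$ with the following properties.*

*(i) For each $\kappa<1/2$ there is $c>0$ such that*
$$\max_{|S|\le n^\kappa}\big|n^{1/2}(\hat\mu_{-S}-\hat\mu)-\{G_n(\psi_S)-G_n(0)\}\big|=O_p(n^{-c}).$$

*(ii) Let $\Phi_n(g)=\sup_\alpha\{a_\alpha+b_\alpha g(u_\alpha)+b'_\alpha g(u'_\alpha)\}$ be any sequence of nonrandom functionals with $\sup_\alpha a_\alpha<\infty$, $|b_\alpha|,|b_\alpha'|\le1$ and $|u_\alpha|,|u'_\alpha|\le n^{1/2}$. For some $c>0$,*
$$\mathrm{pr}\{\Phi_n(G)\le-n^{-c}\}-o(1)\le\mathrm{pr}\{\Phi_n(G_n)\le0\}\le\mathrm{pr}\{\Phi_n(G)\le n^{-c}\}+o(1).$$

*(iii) If $M$ is fixed, then $G_n$ converges in distribution to $G$ in the uniform norm on every bounded set, and $\hat\mu-\theta=O_p(n^{-1/2})$.*

For fixed $M$, the effect of deleting a single record can therefore be of the same order as the estimation error itself. The next theorem gives the largest upward and downward changes,
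$$\Delta_k^\pm=\max_{|S|\le k}\ \pm n^{1/2}(\hat\mu_{-S}-\hat\mu).$$

**Theorem 2.** *Under Assumptions 1–3, the following hold for either sign.*

*(i) Let $k\to\infty$ with $k\le n^\kappa$ for some $\kappa<1/2$, and let $\log M/\log k\to0$. Suppose that $\psi$ is bounded or that $\liminf\log k/\log n>0$. Then*
$$\frac{\Delta_k^\pm}{\{2(p-1)\,\Omega\,M^{-1}\log k\}^{1/2}}\to1\quad\text{in probability.}$$

*(ii) Let $M$ and $k$ be fixed. If $\psi$ is bounded, then $\Delta_k^\pm\to\max_{u\in\mathcal K_k}G(u)-G(0)$ in distribution. Here $\mathcal K_k$ is the set of sums of at most $k$ points of the support of $\psi$, including the empty sum. If $\psi$ is unbounded, then $\Delta_1^\pm\to\infty$ in probability.*

*(iii) For fixed $M$ and $t$, the smallest $k$ with $\Delta_k^\pm>t$ is $O_p(1)$.*

**Example 1 (Propensity score matching).** Take $\omega=1$ and match on a fitted logistic index. Then $\psi$ is bounded. With $\pi(s)=\mathrm{pr}(\delta=1\mid s)$,
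$$\Omega=\tfrac12E\big[\mathrm{var}(y\mid s,\delta=1)\{1/\pi(s)-\pi(s)\}\big].$$
Thus $\Omega/M$ is the variance penalty for using finitely many matches that appears in Abadie and Imbens (2016).

If $\delta=1$ marks the controls, the matching estimator of the effect on the treated is $(\bar y-\hat\mu)/(1-\bar\delta)$, where $\bar y$ averages all observed outcomes. Suppose that the treated outcomes also have all moments finite. Then Theorem 2 holds for this estimator, with all changes divided by $\mathrm{pr}(\delta=0)$.

**Example 2 (Predictive mean matching).** Suppose that the respondents follow a linear model with independent $N(0,\sigma^2)$ errors, fitted by ordinary least squares. Under Assumptions 1 and 2, with $M$ fixed,
$$\Delta_1^\pm\big/\{(p-1)\,\Omega\,M^{-1}\log\log n\}^{1/2}\to1\quad\text{in probability.} \tag{4}$$

**Remark 1 (The number of donors).** Let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/2$, and let $M=n^{o(1)}$. Theorem 2(i) shows that $\Delta_k^\pm\to0$ in probability if and only if $M/\log n\to\infty$. If $M/\log n\to\lambda\in(0,\infty)$, the limit is $\{2(p-1)\kappa\Omega/\lambda\}^{1/2}$. The variance penalty $\Omega/M$ vanishes as soon as $M\to\infty$, so stability requires more donors than efficiency does.

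**Remark 2 (Rounded coefficients).** Abadie and Imbens (2016) and Galvao et al. (2026) round the fitted coefficients to a grid with spacing proportional to $n^{-1/2}$. Suppose that $\hat\gamma$ is rounded in this way. By Assumption 3, with probability tending to one, no deletion of at most $n^\kappa$ records, $\kappa<1/2$, changes the rounded value. Lemma A1 then gives $\Delta_k^\pm\to0$ for $k\le n^\kappa$. Rounding therefore removes the phenomenon, which cannot be seen from the theory for the rounded estimator.

## 4 Replication variance estimation

The delete-$k$ jackknife that reruns the procedure on every replicate is
$$\hat V_k=\frac{n-k}{k}\binom nk^{-1}\sum_{|S|=k}(\hat\mu_{-S}-\hat\mu)^2.$$
By Theorem 1(iii), a useful variance estimator must be of order $n^{-1}$. If the score is held fixed, Lemma A1 shows that the jackknife is $O_p(n^{-1+\eta})$ for every $\eta>0$ and fixed $k$. Refitting changes the order.

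**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $M$ and $k$ are fixed. Let $\nu_k$ be the law of $\psi_1+\cdots+\psi_k$. Then*
$$\hat V_k\to\frac1k\int\{G(u)-G(0)\}^2\,\nu_k(\mathrm du)\quad\text{in distribution.}$$
*The limit is finite and positive almost surely. Its mean is $2k^{-1}\int\{\varrho(0)-\varrho(u)\}\nu_k(\mathrm du)$.*

The jackknife interval thus does not shrink, and its coverage of $\theta$ tends to one. This is more severe than the classical failure for the sample median, where the jackknife is inconsistent but has the correct order (Efron, 1982; Shao and Wu, 1989).

Yang and Kim (2017) report 100% coverage for the naive jackknife throughout their study, and Theorem 3 identifies a mechanism that produces this pattern. It does not derive their numbers. They do not state whether the score was refitted in each replicate, and most of their designs lie outside our assumptions.

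## 5 Discussion

The theorems are asymptotic. The $O_p(1)$ number of deletions in Theorem 2(iii) may be large when $\Omega/M$ is small. We have not treated quantiles, discrete covariates, nonlinear scores or cluster sampling. It would also be useful to know how fast $M$ must grow for the refitted jackknife to become consistent.

## Appendix

Throughout, Assumptions 1–3 hold and $M=n^{o(1)}$. Constants $c,C>0$ may change from line to line. On the exponentially rare event that too few respondents are available, set all matching weights to zero.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. Write $X\prec a_n$ if $|X|\le n^\eta a_n$ is overwhelming for every $\eta>0$, uniformly in any indices. Such bounds persist under maxima over polynomially many indices. Our variables have $L^j$ norms bounded by $C_j$ times a fixed power of $n$. Hence the bounds below are equivalent to $\|X\|_j=O(n^\eta a_n)$ for all $j$ and $\eta$, and they persist under conditional expectation.

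We use two standard inequalities for martingale differences $D_i$ and $j\ge2$ (Hall and Heyde, 1980, Chapter 2):
$$\Big\|\sum D_i\Big\|_j\le C_j\Big(\sum\|D_i\|_j^2\Big)^{1/2}, \tag{A1}$$
$$\Big\|\sum D_i\Big\|_j\le C_j\Big\|\Big\{\sum E(D_i^2\mid\mathcal F_{i-1})\Big\}^{1/2}\Big\|_j+C_j\big\|\max_i|D_i|\big\|_j. \tag{A2}$$
For the Gaussian inequalities of Slepian, Dudley and Borell, see Adler and Taylor (2007).

### A1 Preliminary lemmas

Let $\Gamma_n=\{|\gamma|\le n^{-2/5}\}$, and let $\mathcal T_n$ be an $n^{-3}$-net of $\Gamma_n$ of polynomial size. Let $K_i(\gamma)$ be $M^{-1}$ times the total weight of the nonrespondents that use $i$ as a donor. Put
$$J_i(\gamma)=K_i(\gamma)-r_\gamma\{m_\gamma(x_i)\},\qquad W(\gamma)=n^{-1/2}\sum_iJ_i(\gamma)\varepsilon_i(\gamma).$$
Given the scores, the response indicators and the weights of the nonrespondents, the $\varepsilon_i(\gamma)$ are independent and centered. Hence $EW(\gamma)=0$. Direct substitution gives
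$$\hat\mu(\gamma)\sum_i\omega_i=\sum_i\ell_\gamma(z_i)+n^{1/2}W(\gamma)+B(\gamma). \tag{A3}$$
Here $\ell_\gamma=\delta\omega y+(1-\delta)\omega\mu_\gamma(m_\gamma)+r_\gamma(m_\gamma)\varepsilon(\gamma)$. The term $B(\gamma)$ is the sum of $M^{-1}\omega_j[\mu_\gamma\{m_\gamma(x_i)\}-\mu_\gamma\{m_\gamma(x_j)\}]$ over nonrespondents $j$ and their donors $i$. By Assumption 2,
$$|\ell_\gamma-\ell_{\gamma'}|\le C(1+|\delta y|)|\gamma-\gamma'|. \tag{A4}$$

Let $U_\gamma(x)$ be the distribution function of $m_\gamma$ evaluated at $m_\gamma(x)$, so that $U_\gamma$ is uniform on $[0,1]$. Put $R=M(\log n)^2/n$.

**Lemma A1.** *With overwhelming probability, for all $\gamma\in\Gamma_n$, every subinterval of $[0,1]$ of length $R$ contains the $U_\gamma$-values of more than $M$ respondents and of at most $CnR$ units. Simultaneously over $\gamma\in\Gamma_n$ and $|S|\le n^{1/2}$,*
$$\max_iK_i(\gamma)\prec1,\qquad B(\gamma)\prec1,\qquad \hat\mu_{-S}(\gamma)-\hat\mu(\gamma)\prec|S|/n.$$

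*Proof.* Apply Chernoff's bound to intervals of lengths $R/2$ and $2R$ on a polynomial grid, with $\gamma\in\mathcal T_n$. The scores have bounded densities, so $|U_\gamma-U_{\gamma'}|\le C|\gamma-\gamma'|$. The first claim follows.

On that event, the $M+1$ nearest respondents of any nonrespondent lie within $U_\gamma$-distance $R$ of it. Each respondent thus serves $\prec1$ nonrespondents. Likewise, each point of the score axis lies in $\prec1$ of the intervals joining a nonrespondent to a donor. These intervals have total length $\prec1$, which bounds $B$.

Deleting $S$ alters only imputations that used a member of $S$. There are $\prec|S|$ of these, and $\max_i|\delta_iy_i|\prec1$. ∎

**Lemma A2.** *Let each of $X,X'$ be either $W(\gamma)$ for some $\gamma\in\Gamma_n$, or a coordinate of $n^{-1/2}\psi_I$ for a nonrandom set $I$. Let $D_i,D_i'$ be their martingale differences for $\mathcal F_i=\sigma(z_1,\ldots,z_i)$, and let $c_i=E(D_iD_i'\mid\mathcal F_{i-1})$. Then*
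$$D_i\prec n^{-1/2},\qquad c_i-Ec_i\prec n^{-3/2}.$$

*Proof.* Let $\nabla_i$ denote a quantity minus its value when $z_i$ is replaced by an independent copy $\tilde z_i$. Write $\sum_iK_i\varepsilon_i$ as a sum over nonrespondents. On the event of Lemma A1, each term depends only on the units within $U_\gamma$-distance $R$ of that nonrespondent. Apply this to the original and the modified samples. It gives $\nabla_iX\prec n^{-1/2}$, so $D_i=E(\nabla_iX\mid\mathcal F_i)\prec n^{-1/2}$.

It also shows that, with overwhelming probability, $\nabla_l\nabla_iW(\gamma)=0$ unless one of $z_i,\tilde z_i$ is within $2R$ of one of $z_l,\tilde z_l$. Given all variables other than $z_i,\tilde z_i$, such proximity has probability at most $16R$. For the linear statistics, the second difference is zero.

For $l<i$ we have $\nabla_lD_i=E(\nabla_l\nabla_iX\mid\mathcal F_i,\tilde z_l)$. Therefore
$$E(|\nabla_lD_i|\mid\mathcal F_{i-1},\tilde z_l)\prec n^{-1/2}R\prec n^{-3/2},$$
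and the same holds for $D_i'$. Since $D_i,D_i'\prec n^{-1/2}$, it follows that $\nabla_lc_i\prec n^{-2}$. The martingale differences of $c_i$ are $E(\nabla_lc_i\mid\mathcal F_l)$, so (A1) completes the proof. ∎

**Lemma A3.** *Uniformly in $\gamma,\gamma'\in\Gamma_n$ and nonrandom $I$,*
$$\mathrm{cov}\{W(\gamma),W(\gamma')\}=\varrho\{n(\gamma'-\gamma)\}+O(n^{-1/11}),\qquad \mathrm{cov}\{W(\gamma),n^{-1/2}\psi_I\}=O(n^{-1/11}).$$
*The function $\varrho$ is a covariance function and satisfies (3).*

*Proof.* **An identity.** Let primes denote evaluation at $\gamma'$. The first covariance is
$$E(\varepsilon_1\varepsilon_1'J_1J_1')+(n-1)E(\varepsilon_1\varepsilon_2'J_1J_2').$$
Only $\delta_1=\delta_2=1$ contributes to the last expectation. The variable $\varepsilon_1J_1^{-2}J_2'$ depends on respondent 2 only through $m_{\gamma'}(x_2)$, so it is orthogonal to $\varepsilon_2'$. Likewise, $\varepsilon_2'(J_1-J_1^{-2})(J_2')^{-1}$ depends on respondent 1 only through $m_\gamma(x_1)$, so it is orthogonal to $\varepsilon_1$. Here superscripts denote removal of a unit, as in (2). The covariance therefore equals
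$$E\Big[\varepsilon_1\varepsilon_1'J_1J_1'+\sum_{j\ne1}\varepsilon_1\varepsilon_j'\{K_1(\gamma)-K_1^{-j}(\gamma)\}\{K_j(\gamma')-K_j^{-1}(\gamma')\}\Big]. \tag{A5}$$
This is an analogue of the isometry for Poisson Skorohod integrals; see Last, Peccati and Schulte (2016).

**Localization.** Call unit 1, or $o$, the tagged unit. At a given parameter value, its *neighborhood* extends to the $3M$th respondent on each side, or to the end of the sample if there are fewer. The integrands in (2) and (A5) are determined by the two neighborhoods. Only respondents belonging to both contribute to the sums.

Given the scores, the response indicators are independent, with success probabilities bounded below. The size of a neighborhood is thus dominated by one plus a sum of $6M$ geometric variables. Both integrands consequently have $L^2$ norm at most $CM^C$.

By Assumption 2, replacing the residuals and $r_\gamma$ in (A5) by their values at $\gamma=0$ costs $O(M^Cn^{-2/5})$. In both formulas we may then replace each untagged $\varepsilon_j$ by $\delta_je(x_j)$, where $e(x)=E(y\mid x,\delta=1)-\mu_0(s)$ is Lipschitz.

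Put $u=n(\gamma'-\gamma)$. For $A\ge1$, define the strips
$$I_0=\{(\tau,v):|\tau|\le A\},\qquad I_u=\{(\tau,v):|\tau+u^{\mathrm T}(v-v_o)|\le A\}.$$
Let $\lambda_1(t)$ be the rate of respondents in the Poisson system when $s_o=t$. The displaced process is Poisson with the same rate and mark law. By Markov's inequality, the conditional probability that either neighborhood leaves its strip is at most $12M/\{A\lambda_1(t)\}$. On $\{\delta_o=1\}$, the variable $s_o$ has subdensity $\lambda_1$ and bounded range. Hence
$$\mathrm{pr}(\delta_o=1\text{ and a neighborhood leaves its strip})\le CM/A. \tag{A6}$$

**Coupling.** Take $z_o=z_1$, with $s_1=t$, and give sample unit $j$ the position $\tau_j=n\{m_\gamma(x_j)-m_\gamma(x_1)\}$. Let $f_\delta$ be the joint density of $(x,\delta)$, extended by zero outside $\mathcal X$. The sample points $(\tau_j,v_j,\delta_j)$ have intensity
$$(1-n^{-1})f_\delta(t+h,v),\qquad h=\tau/n-\gamma^{\mathrm T}(v-v_1).$$
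The Poisson points have intensity $f_\delta(t,v)$.

Take $A=n^{1/5}$. The relevant part of $I_0\cup I_u$ has volume at most $CA$, and $|h|\le Cn^{-2/5}$ there. Convexity of $\mathcal X$ and Assumption 1 give
$$\int|f_\delta(t+h,v)-f_\delta(t,v)|\,\mathrm dt\le C|h|.$$
Since $x_1$ has a bounded density, the expected $L^1$ distance between the intensities on $I_0\cup I_u$ is at most $CAn^{-2/5}$. Replacing the binomial process on this set by a Poisson process costs at most $CA/n$ in total variation.

We can therefore make the two configurations agree on $I_0\cup I_u$, except with probability $O(n^{-1/5})$. When they agree, their values of $\omega$ and $e$ differ by $O(n^{-2/5})$. By (A6) and the Cauchy–Schwarz inequality, (A5) differs from $\varrho(u)$ by $O(M^Cn^{-1/10})$. This proves the first claim. For each fixed $M$, $\varrho$ is then a limit of covariance functions, so it is a covariance function.

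**Moments.** Condition on $z_o$ with $\delta_o=1$. At any $u$, the nonrespondents served by $o$ occupy an interval. Its length is half the distance between the $M$th respondents on the two sides. This length, multiplied by $\lambda_1(s_o)$, has mean $M$ and variance $M/2$. The compound Poisson formulas give
$$E\{K_o(u)\mid z_o\}=r,\qquad \mathrm{var}\{K_o(u)\mid z_o\}=\{q(s_o)+r^2/2\}/M.$$
At $u=0$ the matching does not involve $v_o$, so the sum in (2) has mean zero. Thus $\varrho(0)=\Omega/M$.

The second covariance in the lemma equals $(|I|/n)E(J_1\varepsilon_1\psi_1)$. The coupling replaces $J_1$ by the conditionally centered variable $K_o(0)-r$, with error $O(M^Cn^{-1/10})$. This proves the second claim.

**Small $u$.** Let $|u|\le1$. Outside the event in (A6), the integrand in (2) can differ from its value at $0$ only if there is a near tie. This means that distinct points in $[-A-C,A+C]$ satisfy $|\tau_i-\tau_j|\le C|u|$ or $|\tau_i+\tau_l-2\tau_j|\le C|u|$. The expected number of near ties is at most $CA^2|u|$. Hence
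$$|\varrho(u)-\varrho(0)|\le CM^C(A^{-1}+A^2|u|)^{1/2}.$$
Take $A=|u|^{-1/3}$.

**Large $u$.** Let $|u|\ge1$. The set $I_0\cap I_u$ has total intensity at most $CA^2/|u|$. The sum in (2) vanishes if this set contains no Poisson point and both neighborhoods lie in their strips.

For the first term in (2), compute $K_o(0)$ after resampling the process outside $I_0$. Compute $K_o(u)$ after independently resampling it inside $I_0$. The two new variables are conditionally independent given $z_o$, and each has mean $r$. They equal the original variables except with probability $C(M/A+A^2/|u|)$. Therefore
$$|\varrho(u)|\le CM^C(A^{-1}+A^2/|u|)^{1/2}.$$
Take $A=|u|^{1/3}$. In the remaining ranges of $u$, (3) follows from $|\varrho|\le\varrho(0)$. ∎

**Lemma A4.** *We have $\sup_{\Gamma_n}|W|\prec1$. For each $a\in(0,1)$ there is $c>0$ such that:*

*(a) the supremum of $|W(\gamma)-W(\gamma')|$ over $\gamma,\gamma'\in\Gamma_n$ with $|\gamma-\gamma'|\le n^{-1-a}$ is $\prec n^{-c}$;*

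*(b) if $W^\circ$ is computed after replacing the last $\lceil n^{1-a}\rceil$ units by independent copies, then $\sup_{\Gamma_n}|W-W^\circ|\prec n^{-c}$.*

*Proof.* We first reduce to the net. Fix $\gamma\in\mathcal T_n$ and put $\rho=Cn^{-3}$. Moving $\gamma$ by at most $n^{-3}$ can change the donors of a nonrespondent only if its $M$th and $(M+1)$th distances differ by at most $\rho$. Then either those two respondents are within $\rho$ of each other, or the nonrespondent is within $\rho$ of their midpoint.

Condition on the response indicators and reveal the respondents one at a time. Each falls within $\rho$ of an earlier one with conditional probability at most $Cn\rho$. Given all respondents, the nonrespondents independently fall within $\rho$ of some midpoint with probability at most $Cn^2\rho$. Chernoff's bound and Lemma A1 show that $\prec1$ nonrespondents are affected. The oscillation of $W$ within distance $n^{-3}$ of $\gamma$ is therefore $\prec n^{-1/2}$. It now suffices to prove the bounds at fixed points of $\mathcal T_n$.

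By Lemma A2, the predictable variation of $X=W(\gamma)-W(\gamma')$ differs from $\mathrm{var}(X)$ by $\prec n^{-1/2}$. Lemma A3 gives $\mathrm{var}(X)\prec n^{-a/6}+n^{-1/11}$. Now (A2) proves (a). The same argument gives $W(\gamma)\prec1$.

For (b), condition on the scores, response indicators and nonrespondent weights in both samples. Then $n^{1/2}\{W(\gamma)-W^\circ(\gamma)\}$ is a linear combination of independent centered residuals with bounded conditional moments. By Lemma A1, its coefficients are $\prec1$, and $\prec n^{1-a}$ of them are nonzero. Inequality (A1) gives $W(\gamma)-W^\circ(\gamma)\prec n^{-a/2}$. ∎

### A2 Proof for Theorem 1

Define $G_n(u)=W(\hat\gamma-u/n)$. All its arguments lie in $\Gamma_n$ with probability tending to one.

**Part (i).** We have $\max_i|\psi_i|\prec1$. Uniformly over $|S|\le n^\kappa$, Lemma A1, (A3), (A4) and Assumption 3(ii) give
$$n^{1/2}(\hat\mu_{-S}-\hat\mu)=\frac{W(\hat\gamma_{-S})-W(\hat\gamma)}{n^{-1}\sum_i\omega_i}+O_p(n^{-c}).$$
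The denominator is $1+O_p(n^{-1/2})$, and $\sup|W|\prec1$. Lemma A4(a) allows us to replace $\hat\gamma_{-S}$ by $\hat\gamma-\psi_S/n$.

**Part (ii).** The difficulty is that $W$ varies on the scale $n^{-1}$ and is evaluated at a point computed from the same data. We reserve a small part of the sample to smooth that point, as in sprinkling arguments in percolation. We then use Lindeberg's replacement method with a smooth maximum. For these tools, see Chernozhukov, Chetverikov and Kato (2013) and, for martingales, Belloni and Oliveira (2018).

*Step 1: finitely many forms.* By (3) and the inequalities of Dudley and Borell, $\sup_{|u|\le n}|G(u)|\prec1$. On the same set, the oscillation of $G$ at distances $O(1/n)$ is $\prec n^{-1/12}$. Lemma A4 gives corresponding bounds for $G_n$.

Round $u_\alpha,u_\alpha',b_\alpha,b_\alpha'$ to grids of mesh $1/n$, and retain the supremum of $a_\alpha$ for each rounded quadruple. This changes $\Phi_n(G_n)$ and $\Phi_n(G)$ by $O_p(n^{-c_1})$ for some $c_1>0$. We may thus assume that $\Phi_n$ is a maximum of polynomially many forms.

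*Step 2: smoothing the location.* Put $a=1/100$, $h=\lceil n^{1-a}\rceil$ and $\sigma_n=h^{1/2}/n$. Define
$$L=n^{-1/2}\sum_{i\le n-h}\psi_i,\qquad Q^\circ=Q\Big(n^{-1}\sum_{i\le n-h}\chi_i\Big),\qquad V=n^{-1}\sum_{i>n-h}\psi_i.$$
Assumption 3(i) gives $\hat\gamma=n^{-1/2}L+Q^\circ+V+O_p(n^{-1-a/2})$. By Lemma A4, after decreasing $c_1$ if necessary,
$$G_n(u)=W^\circ(n^{-1/2}L+Q^\circ+V-u/n)+O_p(n^{-c_1})$$
uniformly in $u$. The vector $V$ is independent of $(W^\circ,L,Q^\circ)$.

We now use Prokhorov's theorem; see Bally and Caramellino (2016) for the multivariate form. It states that normalized sums of independent, identically distributed, centered, square-integrable vectors converge to their normal limit in total variation, provided some convolution power has an absolutely continuous component.

We may therefore replace $V$ by $\sigma_n\zeta$, with an independent $\zeta\sim N\{0,\mathrm{var}(\psi)\}$, at a cost of $o(1)$ in total variation. The covariance matrix is nonsingular by Assumption 3(iii). Since $Q^\circ/\sigma_n=O_p(h^{-1/2})$, dropping $Q^\circ$ also costs $o(1)$. It remains to study $W^\circ(b-u/n)$ at $b=n^{-1/2}L+\sigma_n\zeta$.

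*Step 3: a smooth test function.* Choose $0<c<\min(c_1,a/4)$. Let $[\gamma]$ be the nearest point of $\mathcal T_n$. For $w\in\mathbb R^{\mathcal T_n}$, let $t_\alpha(w,b)$ be the $\alpha$th form evaluated at the function $u\mapsto w([b-u/n])$. With $\lambda=n^{2c}$, put
$$H(w,b)=\lambda^{-1}\log\sum_\alpha\exp\{\lambda t_\alpha(w,b)\}.$$
For large $n$, $0\le H-\max_\alpha t_\alpha\le n^{-c}$.

Let $\vartheta$ be a smooth decreasing function equal to $1$ below $2n^{-c}$ and to $0$ above $3n^{-c}$, with $j$th derivative $O(n^{jc})$. Writing $\phi_n$ for the density of $\sigma_n\zeta$, define
$$F(w,l)=\int\vartheta\{H(w,b)\}\,\phi_n(b-n^{-1/2}l)\,\mathrm db.$$
Let $B_j$ be the supremum of the sum of the absolute values of all $j$th-order partial derivatives of $F$. For $j\le3$, the corresponding sum for $H$ with respect to $w$ is $O(\lambda^{j-1})$. Each derivative in $l$ contributes a factor $O(n^{-1/2}/\sigma_n)=O(n^{a/2})$. Thus $B_j=O(n^{ja/2})$ for $j\le3$.

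Let $X=(\{W^\circ(\gamma)\}_{\gamma\in\mathcal T_n},L)$. Step 2 and Lemma A4 give
$$\mathrm{pr}\{\Phi_n(G_n)\le0\}\le EF(X)+o(1).$$

*Step 4: Gaussian replacement.* Write $X=\sum_iD_i$ as a sum of vector martingale differences, for the filtration of the sample defining $W^\circ$. Let $Y_i$ be independent centered Gaussian vectors with covariances $E(D_iD_i^{\mathrm T})$, independent of that sample.

Replace $D_i$ by $Y_i$ one at a time, expanding $F$ about $\sum_{l<i}D_l+\sum_{l>i}Y_l$. The first-order terms have mean zero. By Lemma A2 and the polynomial size of $\mathcal T_n$, the expected second-order terms differ by $O(B_2n^{-3/2+\eta})$ for every $\eta>0$. The remainders are at most
$$B_3E(|D_i|_\infty^3+|Y_i|_\infty^3)=O(B_3n^{-3/2+\eta}).$$
Summing over $i$ gives $EF(X)-EF(\sum_iY_i)\to0$.

Let $\tilde X=(\{G(n\gamma)\}_{\gamma\in\mathcal T_n},\tilde L)$, where $\tilde L\sim N\{0,\mathrm{var}(L)\}$ is independent of $G$. By Lemma A3, the covariance matrices of $\tilde X$ and $\sum_iY_i$ differ entrywise by $O(n^{-1/11})$. Gaussian interpolation and integration by parts give
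$$\Big|EF\Big(\sum_iY_i\Big)-EF(\tilde X)\Big|\le CB_2n^{-1/11}\to0.$$

In $EF(\tilde X)$, the location $b$ is independent of $G$ and is $O_p(n^{-1/2})$. Undo the rounding by the oscillation bound in Step 1. By stationarity and the evenness of $\varrho$, the field $u\mapsto G(nb-u)$ has the law of $G$. Hence
$$EF(\tilde X)\le\mathrm{pr}\{\Phi_n(G)\le4n^{-c}\}+o(1).$$
Decreasing $c$ gives the upper bound. Shifting $\vartheta$ to the left by $5n^{-c}$ gives the lower bound in the same way.

**Part (iii).** Apply (ii) to $\max_j\{g(u_j)-t_j\}$ to obtain convergence of the finite-dimensional distributions. Apply it to $\sup\{g(u)-g(u')\}-t$, with the supremum over nearby pairs in a fixed ball, to obtain asymptotic equicontinuity. Finally, $E\ell_0=\theta$ and $G_n(0)=O_p(1)$, so (A3) and (A4) give $\hat\mu-\theta=O_p(n^{-1/2})$. ∎

### A3 Proof for Theorem 2

We first record a standard Gaussian calculation, with attention to the dependence on $M$. Let $\mathcal B$ be a ball of radius $T\to\infty$, with $\log M=o(\log T)$. Then
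$$\sup_{\mathcal B}G\big/(2d\,\Omega M^{-1}\log T)^{1/2}\to1\quad\text{in probability.} \tag{A7}$$
To see this, normalize $G$ to unit variance and fix $\eta\in(0,1)$. The ball contains at least $cT^{d(1-\eta)}$ points at mutual distances at least $T^\eta$. Their correlations are uniformly $o(1)$ by (3). Slepian's comparison with equicorrelated variables gives the lower bound $\{2d(1-\eta)\log T\}^{1/2}\{1-o_p(1)\}$.

Conversely, cover $\mathcal B$ by $CT^{d(1+\eta)}$ balls of radius $T^{-\eta}$. By (3) and Dudley's bound, the expected supremum on each is $o(1)$. Borell's inequality and a union bound give the upper bound $\{2d(1+2\eta)\log T\}^{1/2}$ with probability tending to one. Let $\eta\downarrow0$.

By Theorem 1(ii), (A7) also holds for $\pm G_n$ on any such nonrandom ball within $\{|u|\le n^{1/2}\}$. The same theorem gives $G_n(0)=O_p(M^{-1/2})$.

**Part (i).** For every small $\eta>0$, with probability tending to one, all $\psi_S$ with $|S|\le k$ lie in the ball of radius $k^{1+\eta}$ about the origin. Theorem 1(i) and (A7) give the upper bound.

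For the lower bound, we show that the sums $\psi_S$ fill a ball with radius of order $k$. The convolution of two bounded subdensities is continuous. Assumption 3(iii) therefore provides $j_0$ such that the law of $\psi_1+\cdots+\psi_{j_0}$ dominates a positive multiple of Lebesgue measure on some ball $\mathcal B(u_0,2\rho_0)$.

Split the sample into disjoint groups of size $j_0$, and partition $\mathbb R^d$ into cubes of side $n^{-1/(4d)}$. By Chernoff's bound, with overwhelming probability every cube inside $\mathcal B(u_0,2\rho_0)$ contains at least $n^{1/2}$ group sums.

Put $l=\lfloor k/j_0\rfloor$ and take any $u\in\mathcal B(lu_0,l\rho_0)$. At step $j=1,\ldots,l$, choose an unused group whose sum lies in the same cube as $ju/l$ minus the sum already chosen. After each step, the error is at most one cube diameter. The next target is therefore within one diameter of $u/l$, and the construction can continue.

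The union $S$ of the chosen groups satisfies $|S|\le k$ and $|\psi_S-u|\le Cn^{-1/(4d)}$. By Lemma A4(a) and Theorem 1(i),
$$\Delta_k^\pm\ge\sup_{u\in\mathcal B(lu_0,l\rho_0)}\pm\{G_n(u)-G_n(0)\}-O_p(n^{-c}).$$
Now apply (A7).

**Part (ii).** If $\psi$ is bounded, then $\{\psi_S:|S|\le k\}$ converges almost surely to $\mathcal K_k$ in Hausdorff distance. The claim follows from Theorem 1(i) and (iii).

If $\psi$ is unbounded, (3) lets us choose any number $l$ of support points whose pairwise correlations under $G$ are at most $1/2$. Each is approached by some $\psi_i$ as $n\to\infty$. By Slepian's inequality, the maximum of $G$ over these points diverges in probability as $l\to\infty$. Theorem 1(i) and (iii) again give the claim.

**Part (iii).** Parts (i) and (ii), together with monotonicity in $k$, give $\mathrm{pr}(\Delta_{k_n}^\pm>t)\to1$ for every sequence $k_n\to\infty$. This is equivalent to the stated tightness. ∎

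**Proof of (4).** Here $\psi=\delta e\,A(1,x^{\mathrm T})^{\mathrm T}$, where $e$ is the normal error and $A$ has rank $d$. Thus $\max_i|\psi_i|\le C(\log n)^{1/2}$ with probability tending to one.

Put $T=\sigma(\log n)^{1/2}/4$. The set $\{e(1,x^{\mathrm T}):T\le e\le2T,\ x\in\mathcal X\}$ contains a ball of radius $cT$. On this set, $\delta e(1,x^{\mathrm T})$ has density at least $cn^{-1/8}T^{-p}$. Hence, for large $n$, $\psi$ has density at least $n^{-1/4}$ on a ball of radius $c'T$. With overwhelming probability, the $\psi_i$ are $Cn^{-1/(4d)}$-dense in that ball. Apply Theorem 1(i), Lemma A4(a) and (A7), noting that $\log T\sim\frac12\log\log n$. ∎

### A4 Proof for Theorem 3

Let $\nu_{n,k}$ be the empirical law of $\psi_S$ over sets with $|S|=k$. By the strong law for U-statistics, $\nu_{n,k}\to\nu_k$ almost surely, both weakly and in second moment. Theorem 1(i) and the triangle inequality give
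$$\Big(\frac{nk\hat V_k}{n-k}\Big)^{1/2}=\Big[\int\{G_n(u)-G_n(0)\}^2\nu_{n,k}(\mathrm du)\Big]^{1/2}+o_p(1).$$

Stationarity and Borell's inequality show that $\sup_u|G(u)-G(0)|/(1+|u|)$ is almost surely finite. By Theorem 1(ii), the corresponding supremum for $G_n$ is $O_p(1)$. The contribution of $\{|u|>T\}$ to the integral is therefore negligible when $n\to\infty$ and then $T\to\infty$. On a bounded set, insert a continuous cutoff and apply Theorem 1(iii) with the extended continuous mapping theorem. This proves convergence, and Fubini's theorem gives the mean.

For positivity, take $u\ne0$ in the support of $\nu_k$. If $G(u)-G(0)$ had variance zero, stationarity would give $G(ju)=G(0)$ almost surely for every integer $j$. That contradicts (3). Hence $G(u)\ne G(0)$ almost surely, and continuity makes the integral positive. ∎

### A5 Assumptions

**Assumption 2.** Suppose that Assumption 1 holds, that $\mathcal X$ is a parallelepiped, and that $s$ is not constant on any edge. The functions $\mu_\gamma$ and $r_\gamma$ are ratios of averages of Lipschitz functions over the slice $\{x\in\mathcal X:m_\gamma(x)=t\}$. The denominators are bounded below.

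Near either extreme vertex, the slice is a simplex whose vertices are Lipschitz in $(t,\gamma)$. Elsewhere, it is a convex set with volume bounded below, and it is Lipschitz in $(t,\gamma)$ for the Hausdorff distance. In both regions the averages are Lipschitz.

**Assumption 3.** Consider unweighted logistic regression of $\delta$ on $x$, or ordinary least squares among respondents, each with an intercept. The coefficient vector $\hat\xi$ solves $\sum_i\Psi(z_i;\xi)=0$, the gradient equation of a convex problem. Under Assumption 1, the expected Jacobian $-H$ at the limit $\xi_0$ is nonsingular. The derivatives of $\Psi$ through order three have local envelopes with all moments finite. Also, $\hat\gamma$ is a smooth function of $\hat\xi$, with derivative of rank $d$. A second-order Taylor expansion gives (i), with $\chi$ collecting $\Psi$ and its centered Jacobian.

Uniformly over $|S|\le n^\kappa$, the estimating function without $S$, evaluated at $\hat\xi$, equals
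$$-\sum_{i\in S}\Psi(z_i;\xi_0)+O_p(n^{\kappa-1/2+\eta})$$
for every $\eta>0$. Within distance $n^{-1/2}$ of $\hat\xi$, its Jacobian divided by $n$ is $-H+O_p(n^{-1/2+\eta})$. Inversion gives (ii), with remainder $O_p(n^{\kappa-3/2+2\eta})$.

The vector $\psi$ is a surjective linear image of $\Psi(z;\xi_0)$, so it suffices to check (iii) for the latter. For least squares, suppose that $y$ has a conditional density given $x$ and $\delta=1$. The map $(e,x)\mapsto e(1,x^{\mathrm T})$ is a local diffeomorphism for $e\ne0$, which gives (iii).

For logistic regression, on $\{\delta=1\}$ the score is $(1,x^{\mathrm T})/\{1+\exp(\alpha_0+x^{\mathrm T}\beta_0)\}$. Since $\beta_0\ne0$, its range lies in no affine hyperplane, so its tangent vectors span $\mathbb R^{p+1}$. The sum of $p+1$ copies therefore has a differential of full rank on an open set, and its law has an absolutely continuous component.
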